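# A sharp smoothness threshold for efficiency gains over integrated regression quantiles

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how much asymptotic efficiency can be gained over the integrated regression quantile estimator of the conditional expected shortfall, with the extreme tail trimmed at a fixed level. The data are iid, and the covariates are bounded and not confined to a quadric. Competing estimators must deliver uniformly valid normal inference over linear quantile models with equicontinuous densities. Efficiency is evaluated at laws whose errors are independent of the covariates, where the information bound for any finite set of quantile restrictions leaves no room for improvement. The variance can be divided by at most the leverage of the evaluation point. We construct one estimator that attains this bound whenever the error density has exact Hölder exponent $s<3/4$. The threshold is sharp: for each $s\in[3/4,1)$ there is a random density of exact exponent $s$ at which any given competitor almost surely gains nothing, although every realization admits a tailored competitor that attains the bound.

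*Keywords:* expected shortfall, quantile regression, asymptotic efficiency, uniform inference, rough densities.

## 1. Introduction

The conditional expected shortfall (CES) of a return $Y_t$ given covariates $X_t$ is an average of lower conditional quantiles. When these are linear in $X_t$, it can be estimated by averaging the regression quantiles of Koenker and Bassett [8]. This is the integrated conditional quantile function (ICQF) estimator of Peracchi and Tanase [11]. Leorato, Peracchi and Tanase [9] reweight the average and report sizeable variance reductions, computed with weights that depend on the true distribution. In this paper we ask how large a reduction is possible for any estimator that remains valid throughout the linear quantile model.

When the errors are independent of the covariates, existing theory suggests that none is possible. Building on Chamberlain [2], Dimitriadis et al. [5] study efficiency bounds for several quantiles and for a quantile paired with the shortfall; see also Li et al. [10]. The work closest to ours is by Wang et al. [16], who derive the bound for any finite set of linear quantiles and pass to a continuum of levels. With independent errors, every finite-level bound equals the variance of ordinary regression quantiles. The passage to the continuum, however, differentiates the conditional density. The asymptotic theory of regression quantiles, including that in [9], needs only its continuity.

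We show that this difference matters to first order. If the error density is continuous but sufficiently rough, the CES at a point $x_0$ can be estimated as precisely as if every observation had been drawn at $x_0$. With $k$ regressors, this divides the ICQF variance by a factor whose average over the design is $k$, and no larger factor is possible. The estimator is told neither the density nor that the errors are independent of the covariates. The required roughness is a Hölder exponent below $3/4$, and we prove that this number cannot be increased.

It is well known that irregular densities can speed up estimation in location models and in parametric regressions (Stone [14], Chernozhukov and Hong [3], Kao et al. [7]). Compton and Valiant [4] show that two-point rates for a location parameter may be unattainable when the density is unknown. In our model every quantile has its own slope, so the conditional density can change shape with the covariates and mask a shift. The task is to rule this out from the data, uniformly over the model. To our knowledge, both the resulting gain and the threshold are new.

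Section 2 sets out the framework and Section 3 bounds the gain. Section 4 constructs an estimator that attains the bound. Section 5 shows that the threshold is sharp, and Section 6 concludes. The proofs are in the appendix.

## 2. Estimation of the CES

Let $(X_t,Y_t)$, $t=1,\dots,T$, be iid, with $X_t=(1,Z_t^\top)^\top\in\mathbb R^k$ and $k\ge2$. The law of $Z_t$ is unknown but held fixed, and satisfies the following condition throughout.

**A.1** The support of $Z_t$ is bounded and is not contained in the zero set of a nonzero polynomial of degree at most two.

Fix $K_0=[\alpha_0,\alpha]$ with $0<\alpha_0<\alpha<1$, and a compact interval $K\subset(0,1)$ that contains $K_0$ in its interior. Let $Q(p\mid x)$ denote the conditional quantile function.

**Definition 1.** *A set $\mathcal P$ of laws is an equicontinuous class if each of them has $Q(p\mid x)=x^\top\beta(p)$ for $p\in K$ and $x$ in the support of $X_t$, where*
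$$|\beta(p)|\le M,\qquad 1/M\le x^\top\beta'(p)\le M$$
*for a common constant $M$, and the derivatives $\beta'$ share a modulus of continuity on $K$.*

Given a probability distribution $W$ on $K_0$, put
$$\tau(x)=\int x^\top\beta(p)\,dW(p).$$
The estimand is $\tau(x_0)$ for a fixed $x_0=(1,z_0^\top)^\top$. A uniform $W$ gives the CES trimmed at $\alpha_0$, and a discrete $W$ gives its grid approximation. These are the two cases covered by the asymptotic theory of [9]. A point mass gives the Value-at-Risk.

The ICQF estimator is $\hat\tau_0(x)=\int x^\top\hat\beta(p)\,dW(p)$, where $\hat\beta(p)$ is the $p$th regression quantile. Its asymptotic variance is estimated by $\hat\sigma_0^2(x)=x^\top\hat\Omega x$, with
$$\hat\Omega=\iint[\min(p,p')-pp']\,\hat{\mathbf J}(p)^{-1}\hat{\mathbf D}\,\hat{\mathbf J}(p')^{-1}\,dW(p)\,dW(p').$$
Here $\hat{\mathbf D}$ is the sample version of $\mathbf D=\mathbb E X_tX_t^\top$ and, following Powell [12],
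$$\hat{\mathbf J}(p)=\tfrac12T^{-3/4}\sum_t\mathbb 1\{|Y_t-X_t^\top\hat\beta(p)|\le T^{-1/4}\}X_tX_t^\top .$$

To exclude superefficiency, we compare only estimators whose confidence intervals are reliable uniformly.

**Definition 2.** *An estimator $\check\tau$ with standard error $\check\sigma/\sqrt T$ is uniformly valid if, for every equicontinuous class $\mathcal P$ and every real $y$,*
$$\sup_{P\in\mathcal P}\left|P\{\sqrt T[\check\tau-\tau(x_0)]\le y\check\sigma\}-\Phi(y)\right|\to0 .$$
*Its asymptotic variance $\mathrm{AV}(\check\tau)$ at $P$ is the probability limit of $\check\sigma^2$, when this exists.*

The ICQF estimator is uniformly valid (Lemma 1). As in [9], the efficiency gain of a competitor is $\mathrm{eff}(\check\tau)=1-\mathrm{AV}(\check\tau)/\mathrm{AV}(\hat\tau_0(x_0))$.

## 3. A bound on the asymptotic efficiency gain

A *location law* is one under which $Y_t=Z_t^\top\theta+e_t$, where $e_t$ is independent of $Z_t$ and its quantile function $Q$ has a positive continuous derivative $q$ on $(0,1)$. We write $F$ and $f$ for the distribution function and the density of $e_t$. At such a law, $\mathrm{AV}(\hat\tau_0(x_0))=\lambda(x_0)\sigma_*^2$, where
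$$\lambda(x)=x^\top\mathbf D^{-1}x,\qquad \sigma_*^2=\iint[\min(p,p')-pp']\,q(p)q(p')\,dW(p)\,dW(p').$$
The leverage $\lambda$ has minimum $1$, attained at $\mathbb EX_t$, and satisfies $\mathbb E\lambda(X_t)=k$. The number $\sigma_*^2$ is the asymptotic variance of the integrated sample quantiles when all observations are drawn at $x_0$.

**Theorem 1.** *Let $\check\tau$ be uniformly valid and have an asymptotic variance at a given location law. Then:*

*(i) $\mathrm{AV}(\check\tau)\ge\sigma_*^2$, that is, $\mathrm{eff}(\check\tau)\le1-1/\lambda(x_0)$.*

*(ii) If $Q$ is three times continuously differentiable, then $\mathrm{eff}(\check\tau)\le0$.*

The theorem is a benchmark obtained by a classical argument, and (ii) is the usual information bound in our setting. The distributions tabulated in [9] all have smooth quantile functions. When they serve as error laws, the gains computed there with population weights are therefore unavailable to uniformly valid estimators. Our main results concern the gap between (i) and (ii).

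## 4. An estimator that attains the bound

Write $\mathrm{osc}(f,S)=\sup_Sf-\inf_Sf$.

**Definition 3.** *The density $f$ has exact exponent $s\in(0,1)$ if $\log\mathrm{osc}(f,S)/\log|S|\to s$ as $|S|\to0$, uniformly over intervals $S\subset Q(K)$.*

Such a density is Hölder of every order below $s$ on $Q(K)$, and of no order above $s$ on any subinterval. Section 5 gives examples for every $s$. The condition resembles the self-similarity of Giné and Nickl [6], but here it is needed only for the gain and plays no role in coverage.

The following heuristic explains the construction. The perturbations behind Theorem 1(ii) are linearizations of $Q(p+T^{-1/2}x^\top\varphi(p))$, which is not itself linear in $x$. At scale $\ell$, linearizing changes the density by a term that is quadratic in $x$ and has size $T^{-1}\ell^{s-2}$. This term can be detected if it exceeds $T^{-1/2}$ and its sign pattern is known. The pattern can be learned if $T\ell^{2s+1}$ is large. At $\ell=T^{-2/5}$, both conditions reduce to $s<3/4$.

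Split the data into two subsamples of size $n=\lfloor T/\log T\rfloor$ and a third with the remaining observations. Put
$$\delta=n^{-1/2},\qquad \ell=n^{-2/5},\qquad L=\log^2n,\qquad \eta=(\log n)^{-1/3}.$$
A *lattice point* is a vector whose coordinates are multiples of $n^{-2}$ in $[-n,n]$. The *cells* are $B_j=[j\ell,(j+1)\ell]$, $|j|\le n$. Let $\mathcal G_j$ be the set of $g\in C^2(\mathbb R)$ that vanish outside $B_j$ and for which $g''$ has Lipschitz constant at most $\ell^{-3}$. These functions satisfy $|g^{(i)}|\le\ell^{-i}$ for $i\le3$.

*Step 1.* On the first subsample, compute the slope of the $\alpha$th regression quantile and round it to a lattice point $\hat\theta$. Let $g_j$ maximize $\sum_tg''(Y_t-Z_t^\top\hat\theta)$ over $\mathcal G_j$. For a run $J$ of consecutive indices, put $g_J=\sum_{j\in J}g_j$.

*Step 2.* Let $\mu$ be the empirical law of the covariates in the second subsample, with mean $\bar X=(1,\bar Z^\top)^\top$. Let $\chi$ be the polynomial of degree at most two with
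$$\int\chi\,d\mu=0,\qquad\int\chi(z)z\,d\mu=0,\qquad\int\chi(z)zz^\top d\mu=I.\tag{4.1}$$
Set $\chi=0$ if there is no unique solution. Consider the functions
$$x_i\mathbb 1\{y\le x^\top c\},\qquad x_i\left(\mathbb 1\{y\le x^\top c\}-\mathbb 1\{y\le x^\top c'\}\right),\tag{4.2}$$
$$\chi(z)g_J(y-z^\top d),\qquad \ell z_i\chi(z)g_J'(y-z^\top d),\tag{4.3}$$
for all coordinates $i$, runs $J$ and lattice points $c,c',d$. For such a function $\psi$, let $\mathbb P_n\psi$ be its mean over the second subsample, and put $\bar P\psi=\int\mathbb E_P[\psi\mid Z=z]\,d\mu(z)$. A law $P$ *fits* if
$$|\mathbb P_n\psi-\bar P\psi|\le L\delta\,[(\bar P\psi^2)^{1/2}+\delta]\quad\text{for all these }\psi.\tag{4.4}$$
A location law is a *candidate* if
$$\begin{gathered}1/L\le f\le L\quad\text{and}\quad|f(y)-f(y')|\le L|y-y'|^r\quad\text{on }Q(K),\\ \int g_j''f\ge\ell^{\rho-1}\quad\text{for every cell that meets }Q(K_0),\end{gathered}\tag{4.5}$$
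for some exponents with
$$0<r\le\rho\le\min(2r,\ r+1/4,\ 3/4)-\eta.\tag{4.6}$$

*Step 3.* Compute $\hat\tau_0$ and $\hat\sigma_0$ on the third subsample. If some candidate fits, let $\tilde\theta$ be the slope of one that does, and set
$$\tilde\tau=\hat\tau_0(\bar X)+(z_0-\bar Z)^\top\tilde\theta,\qquad\tilde\sigma=\hat\sigma_0(\bar X).\tag{4.7}$$
Otherwise set $\tilde\tau=\hat\tau_0(x_0)$ and $\tilde\sigma=\hat\sigma_0(x_0)$. All selections may be made by any universally measurable rule.

**Theorem 2.** *The estimator $\tilde\tau$ is uniformly valid. At every location law whose error density has exact exponent $s<3/4$,*
$$\mathrm{AV}(\tilde\tau)=\sigma_*^2,\qquad\mathrm{eff}(\tilde\tau)=1-1/\lambda(x_0).$$

For example, if $Z_t$ is uniform on $[-1,1]^6$, then $\lambda(x_0)=1+3|z_0|^2$. The gain is $6/7$ at a point of average leverage and $18/19$ at a corner.

Pretesting usually destroys uniform validity. It survives here because of a deterministic fact (Lemma 3). If a law from an equicontinuous class fits the same data as a candidate, then all its quantile slopes on $K_0$ lie within $o(T^{-1/2})$ of the candidate's slope.

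## 5. Sharpness of the threshold

Let $Q_0\in C^3(0,1)$ have a positive derivative, and let $\Psi\ne0$ be a $C^\infty$ function supported in $[1/4,3/4]$. For $s\in(0,1)$ and integers $N$ and $m_0$, put $\ell_m=N^{-m}$ and
$$Q_\xi=Q_0+\sum_{m\ge m_0}\sum_j\xi_{mj}A_{mj},\qquad A_{mj}(p)=\frac{\ell_m^{1+s}}m\,\Psi\!\left(\frac p{\ell_m}-j\right).\tag{5.1}$$
The inner sum runs over those $j$ for which $[j\ell_m,(j+1)\ell_m]$ meets $K$, and the $\xi_{mj}$ are independent symmetric signs. Let $P_\xi$ be the law with a fixed slope $\theta$ and error quantile function $Q_\xi$.

**Theorem 3.** *Let $N$ and $m_0$ be large enough. Then:*

*(i) Every $P_\xi$ is a location law whose error density has exact exponent $s$.*

*(ii) If $s\ge3/4$ and $\check\tau$ is uniformly valid, then for almost every $\xi$ its gain at $P_\xi$, if defined, satisfies $\mathrm{eff}(\check\tau)\le0$.*

Within the family (5.1), the best gain that one estimator can achieve with positive probability thus drops from $1-1/\lambda(x_0)$ to zero exactly at $s=3/4$. The proof of (ii) uses only laws that are linear at all levels and have $\beta'$ uniformly $s$-Hölder on $K$. Knowing $s$ would therefore not help.

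In (ii), "almost every" cannot be replaced by "every".

**Theorem 4.** *Let $f$ be the error density of a location law, with exact exponent $s\in(0,1)$. There is a uniformly valid estimator, depending on $f$, whose asymptotic variance is $\sigma_*^2$ at every location law with error density $f$.*

Consequently, when $\lambda(x_0)>1$, no local information bound at a single law could prove Theorem 3. For $3/4\le s<1$ the extra information exists, but using it requires features of $f$ that are too fine to be learned.

## 6. Conclusions

At location laws, the largest uniformly valid gain over the ICQF estimator is $1-1/\lambda(x_0)$. One estimator attains it at every exact exponent below $3/4$, and for $\lambda(x_0)>1$ no estimator attains it at all densities of any exact exponent from $3/4$ on. In particular, the efficiency bound for a continuum of linear quantiles can lie strictly below the limit of the finite-level bounds.

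Our estimator establishes attainability and is not meant for practical use. We have not treated dependent data or the untrimmed case $\alpha_0=0$.

## Appendix A.

We write $Y=Q(U\mid X)$, with $U$ uniform and independent of $X$. A law and the law of a sample from it are denoted by the same letter, and $\tau(P)$ is the value of $\tau(x_0)$ under $P$. The constant $C$ may change from line to line.

### Proof of Theorem 1

Let $P$ be the location law. Subtracting $Z^\top\theta$ from $Y$, we may take $\theta=0$. Put $\epsilon=T^{-1/2}$. Let $\varphi:(0,1)\to\mathbb R^k$ be $C^\infty$ with compact support and $\int\varphi'^\top\mathbf D\varphi'=1$, and define
$$\Delta(\varphi)=\int x_0^\top\varphi(p)q(p)\,dW(p).$$
Let $h$ be the function $p\mapsto\int\mathbb 1\{p\le p'\}q(p')\,dW(p')$ minus its mean over $(0,1)$. Then $\Delta(\varphi)=\int x_0^\top\varphi'h$ and $\int h^2=\sigma_*^2$. Derivatives of compactly supported smooth functions are dense among the mean-zero functions in $L^2$. The Cauchy–Schwarz inequality therefore gives
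$$\sup_\varphi\Delta(\varphi)=\lambda(x_0)^{1/2}\sigma_*,\qquad\sup_{\varphi=(\varphi_1,0,\dots,0)^\top}\Delta(\varphi)=\sigma_*.\tag{A.1}$$

The variable $V=U+\epsilon X^\top\varphi(U)$ has conditional density $\pi(v\mid x)=1-\epsilon x^\top\varphi'(v)+O(\epsilon^2)$. Let $R$ be the law of $(X,Q(V))$. The log likelihood ratio of the samples from $R$ and $P$ converges under $P$ to $\mathcal N(-1/2,1)$. By Le Cam's third lemma and the Neyman–Pearson lemma, any events $G=G_T$ with $\limsup P(G)\le1/2$ satisfy $\limsup R(G)\le\Phi(1)$.

Suppose that $P\{\check\sigma>\sigma\}\to0$, where $0<\sigma<\Delta<\Delta(\varphi)$. Let $\tilde P=\tilde P_T$ be laws from one equicontinuous class with $\sqrt T[\tau(\tilde P)-\tau(P)]\to\Delta(\varphi)$. Fix $y\in(1,\Delta/\sigma)$ and numbers $\tau_T=\tau(P)+o(\epsilon)$, and put
$$G=\{\sqrt T(\check\tau-\tau_T)>(\Delta-y\sigma)/2\}\cup\{\check\sigma>\sigma\}.$$
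Validity at $P$ gives $\limsup P(G)\le1/2$. For large $T$, the event $G$ contains $\{\sqrt T[\check\tau-\tau(\tilde P)]>-y\check\sigma\}$, whose $\tilde P$-probability tends to $\Phi(y)$. Hence
$$\liminf\,[\tilde P(G)-R(G)]\ge\Phi(y)-\Phi(1)>0.\tag{A.2}$$

(i) If $\mathrm{AV}(\check\tau)<\sigma_*^2$, then (A.1) lets us choose $\varphi=(\varphi_1,0,\dots,0)^\top$, $\sigma$ and $\Delta$ as above. For large $T$, the laws $R$ are location laws and form an equicontinuous class. Taking $\tilde P=R$ contradicts (A.2).

(ii) If $\mathrm{AV}(\check\tau)<\lambda(x_0)\sigma_*^2$, choose $\varphi$ by the first part of (A.1). Let $\tilde P$ have the linear quantiles $\tilde Q(p\mid x)=Q(p)+\epsilon x^\top\varphi(p)q(p)$. Since $Q\in C^3$, the function $F(\tilde Q(p\mid x))$ equals $p+\epsilon x^\top\varphi(p)+O(\epsilon^2)$ in $C^1$ norm. So $F(Y)$ has conditional density $\pi+O(\epsilon^2)$ under $\tilde P$, and density $\pi$ under $R$. The Hellinger distance between the two samples is $O(\epsilon)$, which contradicts (A.2). ∎

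### Proof of Theorem 2

Fix an equicontinuous class $\mathcal P$. Lemmas 1 and 2 are standard, and Lemma 3 is the main step.

**Lemma 1.** *Uniformly over $\mathcal P$ and over $x=(1,z^\top)^\top$ in a bounded set, $\sqrt T[\hat\tau_0(x)-\tau(x)]/\hat\sigma_0(x)$ is asymptotically standard normal, and $\hat\sigma_0(x)$ is bounded away from zero in probability. At a location law, $\hat\Omega\to\sigma_*^2\mathbf D^{-1}$ in probability.*

*Proof.* Put $\mathbf J(p)=\mathbb E[XX^\top/X^\top\beta'(p)]$ and $S_T(p)=T^{-1/2}\sum_tX_t(p-\mathbb 1\{U_t\le p\})$. The eigenvalues of $\mathbf J(p)$ are bounded away from zero and infinity. The empirical process of a bounded VC class is bounded in probability and asymptotically equicontinuous, uniformly in the underlying law ([15], Section 2.8). Together with Definition 1, this gives
$$T^{-1/2}\sum_tX_t\left(\mathbb 1\{Y_t\le X_t^\top(\beta(p)+h/\sqrt T)\}-p\right)=\mathbf J(p)h-S_T(p)+o_P(1),$$
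uniformly over $\mathcal P$, $p\in K_0$ and bounded $h$, with $\sup_p|S_T(p)|=O_P(1)$.

The left side is a subgradient of the rescaled convex quantile regression objective. With probability tending to one, it points outward on any fixed small sphere around $\mathbf J(p)^{-1}S_T(p)$. Thus $\sqrt T[\hat\beta(p)-\beta(p)]=\mathbf J(p)^{-1}S_T(p)+o_P(1)$ uniformly.

The VC bound also shows that the sampling error of $\hat{\mathbf J}$ is $O_P(T^{-1/4})$, and its bias vanishes by equicontinuity. So $\hat\sigma_0^2(x)$ is uniformly consistent for the variance of the bounded variable
$$\int x^\top\mathbf J(p)^{-1}X(p-\mathbb 1\{U\le p\})\,dW(p).$$
Given $X$, the values of this variable on $\{U<\alpha_0\}$ and $\{U>\alpha\}$ differ by $x^\top(\int\mathbf J^{-1}dW)X$. Its variance is therefore bounded away from zero, and Lindeberg's theorem applies. At a location law, $\mathbf J(p)=\mathbf D/q(p)$. ∎

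Let $\mathcal E$ be the event that the Gram matrix under $\mu$ of the monomials of degree at most two has smallest eigenvalue at least half that of its population version. By condition A.1, its probability tends to one. On $\mathcal E$, (4.1) holds and the functions (4.2)–(4.3) are bounded by a constant.

**Lemma 2.** *The true law fits with probability tending to one, uniformly over $\mathcal P$.*

*Proof.* Condition on the first subsample and on covariates in $\mathcal E$. By Bernstein's inequality, each inequality in (4.4) fails with probability at most $2e^{-L/C}$. There are at most $n^C$ of them. ∎

We now write $A\lesssim B$ for $|A|\le CL^CB$, and split $\beta=(a,b^\top)^\top$ into intercept and slope. For use in Theorem 4, the next lemma allows $\ell=\delta^\kappa$ with any fixed $\kappa\in(0,1)$, and arbitrary $g_j\in\mathcal G_j$.

**Lemma 3.** *Suppose that $\mathcal E$ occurs. Let $P\in\mathcal P$, and let $P_0$ be a location law with slope $\vartheta$ that satisfies (4.5) with $0<r\le\rho\le1$. Put $\gamma=\min(r,1/2)$, and assume that*
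$$\eta\le\gamma,\qquad\max\{\ell^{2-\rho}/\delta,\ \ell^{2\gamma-\rho},\ \delta\ell^{r-\rho-1}\}\le\ell^\eta.\tag{A.3}$$
*If $P$ and $P_0$ both fit, then $\sup_{K_0}|b(p)-\vartheta|=o(T^{-1/2})$, uniformly over all these choices.*

*Proof.* Here $Q,F,f$ refer to $P_0$, and $u(p)=b(p)-\vartheta$. Take a compact interval $K_1$ with $K_0\subset\operatorname{int}K_1$ and $K_1\subset\operatorname{int}K$. Since both laws fit, every $\psi$ in (4.2)–(4.3) satisfies
$$(\bar P-\bar P_0)\psi\lesssim\delta[(\bar P\psi^2)^{1/2}+(\bar P_0\psi^2)^{1/2}+\delta].\tag{A.4}$$

*(a) Size of $u$.* For $p\in K_1$, let $c$ be a lattice point nearest to $\beta(p)$, and put $h=c-(Q(p),\vartheta^\top)^\top$. Under $P$, the conditional probability of $\{Y\le x^\top c\}$ is $p+O(n^{-2})$. The first functions in (4.2) therefore give
$$\int x\,[F(Q(p)+x^\top h)-p]\,d\mu\lesssim\delta.$$
The bracket has the sign of $x^\top h$, and its absolute value is at least $\min(|x^\top h|/L,1/C)$. Take the inner product with $h$, and use $|x^\top h|\le C|h|$ and $\int(x^\top h)^2d\mu\ge|h|^2/C$. This gives $\min(|h|/L,1)\lesssim\delta$. Hence, for large $n$,
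$$|a(p)-Q(p)|+|u(p)|\lesssim\delta,\qquad p\in K_1.\tag{A.5}$$

*(b) Increments of $u$.* For $p_1,p_2\in K_1$, write $a_i=a(p_i)$, $u_i=u(p_i)$ and $\zeta=|p_1-p_2|+\delta$. Apply (A.4) to the second functions in (4.2), at lattice points nearest to $\beta(p_1)$ and $\beta(p_2)$. Both second moments are $\lesssim\zeta$ by (A.5), and the rounding errors are $\lesssim n^{-2}$. Thus
$$\int x\,[F(a_1+z^\top u_1)-F(a_2+z^\top u_2)-p_1+p_2]\,d\mu\lesssim\delta\zeta^{1/2}.$$
Up to an error $\lesssim\delta^{1+r}$, the bracket is affine in $z$ with slope $f(a_1)u_1-f(a_2)u_2$. Inverting $\int xx^\top d\mu$ shows that this slope is $\lesssim\delta\zeta^\gamma$. Also $f(a_1)-f(a_2)\lesssim\zeta^r$ and $f\ge1/L$. Using (A.5) again,
$$u(p_1)-u(p_2)\lesssim\delta(|p_1-p_2|+\delta)^\gamma.\tag{A.6}$$

*(c) A moment that separates the two laws.* Let $\mathcal J$ index the cells that meet $Q(K_0)$. These cells cover $Q(K_0)$, and $|\mathcal J|\lesssim1/\ell$. From now on, for $j\in\mathcal J$ put
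$$p_j=F(j\ell),\qquad d_j=b(p_j),\qquad u_j=u(p_j),\qquad\psi_{j,d}=\chi(z)g_j(y-z^\top d).$$
Suppose that $d-\vartheta\lesssim\delta$ and $Y-Z^\top d\in B_j$. Under $P$, monotonicity of $Q(\cdot\mid x)$ and (A.5) force $U\in K_1$, and then $U-p_j\lesssim\ell$. In particular, the event $\{Y-Z^\top d\in B_j\}$ has conditional probability $\lesssim\ell$ under $P$. The same holds under $P_0$, since $f\le L$.

It follows that $\bar P\psi_{j,d_j}$ is the integral, over levels with $p-p_j\lesssim\ell$, of
$$\int\chi(z)\,g_j\big(a(p)+z^\top[u(p)-u_j]\big)\,d\mu(z).$$
By (4.1), the constant and linear Taylor terms in $z$ vanish. With $|g_j''|\le\ell^{-2}$ and (A.6),
$$\bar P\psi_{j,d_j}\lesssim\delta^2\ell^{2\gamma-1}.\tag{A.7}$$

On the other hand, $\bar P_0\psi_{j,d_j}=\int\chi(z)G_j(z^\top u_j)\,d\mu$, where $G_j(h)=\int g_j(y-h)f(y)\,dy$. Since $\int g_j'''=0$, for $|h|\le\ell$ we have
$$G_j'''(h)=-\int g_j'''(y-h)[f(y)-f(j\ell)]\,dy\lesssim\ell^{r-2}.\tag{A.8}$$
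Taylor's formula and (4.1) now give
$$\bar P_0\psi_{j,d_j}-\tfrac12|u_j|^2\int g_j''f\lesssim\delta^3\ell^{r-2}.\tag{A.9}$$

*(d) Summing over cells.* The functions (4.3) use one slope on a whole run, whereas $d_j$ varies with $j$. We bridge the difference by dyadic summation, as in Young's integral [17]. Put $\Lambda_J(d)=(\bar P-\bar P_0)\sum_{j\in J}\psi_{j,d}$. For runs $J\subset\mathcal J$ and $d$ in the convex hull of the $d_j$, (A.4) yields
$$|\Lambda_J(d)|+\ell\,|\nabla\Lambda_J(d)|\lesssim\delta(|J|\ell)^{1/2}.\tag{A.10}$$
Rounding $d$ to the lattice is harmless here, as it changes the left side by at most $Cn^{-2}/\ell$.

Partition $\mathcal J$ from the left into runs of $2^i$ indices, the last possibly shorter. Let $S_i$ be the sum of $\Lambda_J(d_{\min J})$ over these runs, and put $h=2^i\ell$. If $2^i<|\mathcal J|$, there are $\lesssim1/h$ runs. By (A.6), (A.10) and $\gamma\le1/2$,
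$$S_i-S_{i+1}\lesssim h^{-1}\cdot\delta h^\gamma\cdot\delta h^{1/2}/\ell\le\delta^2\ell^{\gamma-3/2}\le\delta^2\ell^{2\gamma-2}.$$
After $O(\log n)$ steps one run remains, and then $S_i\lesssim\delta$. Therefore
$$S_0=\sum_{j\in\mathcal J}(\bar P-\bar P_0)\psi_{j,d_j}\lesssim\delta+\delta^2\ell^{2\gamma-2}.$$

*(e) Conclusion.* Combining this bound with (A.7), (A.9) and (4.5),
$$\ell^{\rho-1}\sum_j|u_j|^2\lesssim\delta+\delta^2\ell^{2\gamma-2}+\delta^3\ell^{r-3}.$$
By (A.6) and (A.3),
$$\int_{K_0}|u|^2\lesssim\ell\sum_j|u_j|^2+\delta^2\ell^{2\gamma}\lesssim\delta^2\ell^\eta.$$
Any $p\in K_0$ lies in a subinterval of $K_0$ of length $\ell^{\eta/2}$. Averaging over it and using (A.6),
$$u(p)\lesssim\delta(\ell^{\eta/4}+\ell^{\gamma\eta/2})\le2\delta\ell^{\eta^2/2}=2\delta\exp\{-\kappa(\log n)^{1/3}/4\}.$$
The exponential beats every power of $L$, and $\delta\lesssim T^{-1/2}$. ∎

**Lemma 4.** *If $f$ has exact exponent $s$ and $\rho>s$, then for small $\ell$ every cell $B_j\subset Q(K)$ admits $g\in\mathcal G_j$ with $\int g''f\ge2\ell^{\rho-1}$.*

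*Proof.* Choose $\zeta>0$ small, and then $r<s<s'$ close to $s$, so that
$$(1+\zeta)s'<\min\{r+\zeta,\ (1+2\zeta)r,\ \rho-4\zeta\}.$$
Put $h=\ell^{1+\zeta}$ and $h_1=\ell^{1+2\zeta}$. The interval of length $h$ centered in $B_j$ contains points $y_1<y_2$ with $|f(y_2)-f(y_1)|\ge h^{s'}$. Put $y_3=y_1+\ell/4$ and $w=(y_2-y_1)/(y_3-y_1)\le4\ell^\zeta$. The signed measure with masses $w-1,\,1,\,-w$ at $y_1,y_2,y_3$ annihilates affine functions.

Let $\phi$ be its convolution with the triangular density on $[-h_1,h_1]$. Then $\phi$ is the second derivative of a function supported in $B_j$, and has Lipschitz constant at most $2/h_1^2$. Since $f$ is $r$-Hölder,
$$\left|\int\phi f\right|\ge h^{s'}-C\ell^{r+\zeta}-Ch_1^r\ge h^{s'}/2.$$
Take $g''=\pm h_1^2\phi/(2\ell^3)$. With the appropriate sign, $\int g''f\ge\ell^{4\zeta-1}h^{s'}/4\ge2\ell^{\rho-1}$. ∎

*Uniform validity.* Since $\delta=\ell^{5/4}$, (4.6) implies (A.3) for large $n$. By Lemmas 2 and 3, outside an event of uniformly vanishing probability, whenever (4.7) is used we have
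$$\tilde\tau-\tau(x_0)=\hat\tau_0(\bar X)-\tau(\bar X)+(z_0-\bar Z)^\top\!\int(\tilde\theta-b)\,dW=\hat\tau_0(\bar X)-\tau(\bar X)+o(T^{-1/2}).$$
Both $\bar X$ and the choice of branch are independent of the third subsample, whose size is $T(1+o(1))$. Conditioning on the first two subsamples and applying Lemma 1 proves uniform validity.

*Efficiency.* Let the true law be a location law with exact exponent $s<3/4$. Fix $r<s<\rho<\min(2r,r+1/4,3/4)$. For large $n$, (4.6) and the first line of (4.5) hold. We check the second line.

With probability tending to one, $|\hat\theta-\theta|\le L\delta$. Let $\hat F$ be the empirical distribution function of the residuals in Step 1, and put $\bar F(y)=n^{-1}\sum_tF(y+Z_t^\top(\hat\theta-\theta))$. Apply the proof of Lemma 2 to the first subsample and the functions (4.2). With probability tending to one, all increments of $\hat F-\bar F$ within cells that meet $Q(K_0)$ are $\lesssim\delta\ell^{1/2}$. Endpoints off the lattice are handled by monotonicity.

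Integration by parts bounds $\int g''\,d(\hat F-\bar F)$, and the estimate (A.8) bounds $\int g''\,d(\bar F-F)$. Uniformly over these cells and $g\in\mathcal G_j$,
$$\int g''\,d\hat F-\int g''f\lesssim\delta\ell^{-3/2}+\delta\ell^{r-2}=\ell^{-1/4}+\ell^{r-3/4}.$$
Because $\rho<3/4$ and $\rho<r+1/4$, this error is eventually below $\ell^{\rho-1}/2$. Lemma 4 and the definition of $g_j$ then give $\int g_j''f\ge\ell^{\rho-1}$.

So, with probability tending to one, the true law is a candidate and fits, and (4.7) is used. Finally, $\hat\sigma_0^2(\bar X)\to\lambda(\mathbb EX)\sigma_*^2=\sigma_*^2$ in probability. ∎

### Proof of Theorem 3

(i) Put $\omega_m=\ell_m^s/m$. Level $m$ contributes to $q_\xi=Q_\xi'$ a term with supremum at most $C\omega_m$ and Lipschitz constant at most $C\omega_m/\ell_m$. Hence $q_\xi$ is $s$-Hölder on compact sets, uniformly in $\xi$. If $m_0$ is large, $q_\xi$ and its partial sums are at least $Q_0'/2$.

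On an interval $[j\ell_m,(j+1)\ell_m]\subset K$, level $m$ has oscillation $c\omega_m$, where $c>0$ depends only on $\Psi$. The other terms together have oscillation at most
$$C\ell_m+C\omega_m\sum_{i\ge1}\left[N^{-is}+(1+i)N^{-i(1-s)}\right].$$
This is below $c\omega_m/2$ for large $N$ and $m$. Every short interval $S\subset K$ contains such an interval of length at least $|S|/(2N)$. Since $f=1/(q_\xi\circ F)$ and $F$ is bi-Lipschitz on $Q_\xi(K)$, the exact exponent is $s$.

For (ii) we use a simple version of the bounds for mixtures in Birgé and Massart [1] and Robins et al. [13].

**Lemma 5.** *Let $\nu$ be a probability law, and let $C_j$ be finitely many disjoint sets with $\nu(C_j)\le\ell$. Let $a_j$ and $\tilde a_j$ have $\nu$-mean zero and vanish outside $C_j$. Suppose that $|a_j|,|\tilde a_j|\le\omega\le1/2$, $|a_j-\tilde a_j|\le\zeta$ and $T\ell\omega^2\le1$. Average the $T$-fold products of $(1+\sum\xi_ja_j)\nu$ and of $(1+\sum\xi_j\tilde a_j)\nu$ over independent symmetric signs. The two mixtures are within $CT\ell^{1/2}\omega\zeta$ in total variation.*

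*Proof.* The allocation of the observations to the sets $C_j$ has the same law under both mixtures and is independent of the signs. Given the allocation, both mixtures factor over $j$. If $C_j$ holds $n$ points $o_1,\dots,o_n$, the first factor has density
$$M=\tfrac12\prod_t(1+a_j(o_t))+\tfrac12\prod_t(1-a_j(o_t))=\sum_{|S|\text{ even}}\prod_{t\in S}a_j(o_t)$$
relative to $\nu(\cdot\mid C_j)^n$. The second has the analogous density $\tilde M$.

The arithmetic–geometric mean inequality gives $M\ge(1-\omega^2)^{n/2}\ge e^{-n\omega^2}$. Terms indexed by different sets $S$ are orthogonal, so
$$\int\frac{(M-\tilde M)^2}M\le e^{n\omega^2}\sum_{i\ge2}\binom nii^2\omega^{2i-2}\zeta^2\le2n(n-1)\omega^2\zeta^2e^{2n\omega^2}.$$
The left side dominates the squared Hellinger distance, which is subadditive over factors. As $n$ is binomial and $T\ell\omega^2\le1$, we have $\mathbb E[n(n-1)e^{2n\omega^2}]\le CT^2\nu(C_j)^2$. Sum over $j$ and use $\sum_j\nu(C_j)^2\le\ell$. ∎

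(ii) Take $\theta=0$. Let $\epsilon$, $\varphi$, $V$ and $\pi$ be as in the proof of Theorem 1, and write $R_\xi$ and $\Delta_\xi(\varphi)$ for the objects associated with $P_\xi$. Constants below may depend on $\varphi$ but not on $\xi$. All perturbations are supported inside a fixed compact subinterval of $(0,1)$, on which norms are taken.

*(a) The alternatives.* Put $C_0=1+4\sup|x^\top\varphi(p)|$, the supremum being over $p$ and the support of $X$. Let $\bar Q$ be (5.1) restricted to the levels with $\ell_m\ge C_0\epsilon$. Let $\tilde P_\xi$ have the linear quantiles
$$\tilde Q(p\mid x)=\bar Q(p)+\epsilon x^\top\varphi(p)\bar Q'(p).$$
Level $m$ contributes to $\epsilon\bar Q''$ a term with supremum at most $C\epsilon\ell_m^{s-1}\le C\ell_m^s$ and Lipschitz constant at most $C\ell_m^{s-1}$. So $\partial_p\tilde Q$ equals $\bar Q'+O(\epsilon^s)$ and is uniformly $s$-Hölder. For large $T$, the laws $\tilde P_\xi$ are thus well defined and lie in one equicontinuous class. Since $\bar Q-Q_\xi=O(\epsilon^{1+s})$ and $\bar Q'-q_\xi=O(\epsilon^s)$, we have $\sqrt T[\tau(\tilde P_\xi)-\tau(P_\xi)]\to\Delta_\xi(\varphi)$.

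Put $\ell_*=T^{-2/5}$, so that $\epsilon=\ell_*^{5/4}$. Call level $m$ *coarse* if $\ell_m>\ell_*$, and *fine* otherwise. The next two steps prove the following claim.

**Claim.** *Fix the coarse signs and average over the fine ones. The resulting mixtures of the samples from $R_\xi$ and from $\tilde P_\xi$ are $o(1)$ apart in total variation, uniformly in the coarse signs.*

*(b) Linearizing the densities.* For a function $A$, define
$$\mathcal LA(v,x)=A(p)+(v-p)A'(p),\qquad\text{where }v=p+\epsilon x^\top\varphi(p).$$
Its derivative in $v$ is $A'(p)+(v-p)A''(p)\pi(v\mid x)$. By Taylor's formula,
$$|\mathcal LA-A|\le C\epsilon^2\|A''\|_\infty,\qquad|(\mathcal LA-A)'|\le C\epsilon^2(\|A''\|_\infty+\|A'''\|_\infty).\tag{A.11}$$
Let $Q_c$ be $Q_0$ plus the coarse levels, and put $q_c=Q_c'$. Then $\|Q_c''\|_\infty\le C\ell_*^{s-1}$ and $\|Q_c'''\|_\infty\le C\ell_*^{s-2}/\log T$. Because $s\ge3/4$, (A.11) gives
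$$[(\mathcal LQ_c-Q_c)/q_c]'=o(\epsilon).\tag{A.12}$$

Put $\tilde A_{mj}=\mathcal LA_{mj}$ if $\ell_m\ge C_0\epsilon$, and $\tilde A_{mj}=0$ otherwise. Under $R_\xi$ and $\tilde P_\xi$ we can write $Y=Q_c(V)+H(V,X)$, with respectively
$$H=\sum_{\rm fine}\xi_{mj}A_{mj},\qquad H=\mathcal LQ_c-Q_c+\sum_{\rm fine}\xi_{mj}\tilde A_{mj}.$$
In both cases $|H|\le C\ell_*^{1+s}$, $|H'|\le C\ell_*^s$, and $H'$ is uniformly $s$-Hölder in $v$.

The conditional density of $Q_c^{-1}(Y)$ at $v$ is
$$\frac{\pi(v_1\mid x)\,q_c(v)}{q_c(v_1)+H'(v_1,x)},\qquad\text{where }Q_c(v_1)+H(v_1,x)=Q_c(v).$$
Since $|v_1-v|\le C\ell_*^{1+s}$, replacing $v_1$ by $v$ costs $O(\ell_*^{s(1+s)})$. Expanding the ratio and replacing $\pi H'/q_c$ by $(H/q_c)'$ costs $O(\ell_*^{2s}+\epsilon\ell_*^s)$. These errors are $o(\epsilon)$, because $2s>s(1+s)\ge21/16>5/4$. By (A.12), the two densities are therefore uniformly within $o(\epsilon)$ of
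$$\pi+\sum_{\rm fine}\xi_{mj}a_{mj}\qquad\text{and}\qquad\pi+\sum_{\rm fine}\xi_{mj}\tilde a_{mj},\tag{A.13}$$
where $a_{mj}=-(A_{mj}/q_c)'$ and $\tilde a_{mj}=-(\tilde A_{mj}/q_c)'$.

By the choice of $C_0$, both functions vanish for $v$ outside $[j\ell_m,(j+1)\ell_m]$, and both integrate to zero in $v$. So (A.13) defines conditional densities that are uniformly close to one. Substituting them changes the laws of the samples by $o(1)$ in Hellinger distance.

*(c) Changing one level at a time.* For fine $m$, (A.11) gives
$$|a_{mj}|,|\tilde a_{mj}|\le C\omega_m,\qquad|a_{mj}-\tilde a_{mj}|\le C\omega_m\epsilon^2/\ell_m^2.$$
When $\ell_m<C_0\epsilon$, the second bound follows from the first. Also $T\ell_m\omega_m^2\le m^{-2}$, which tends to zero uniformly over fine levels.

Pass from the first density in (A.13) to the second by replacing one level at a time. When replacing level $m$, condition on the signs of all other levels. Let $\nu$ be the joint law whose conditional density is $\pi$ plus those levels, and divide $a_{mj}$ and $\tilde a_{mj}$ by this density. By Lemma 5, the replacement costs at most
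$$CT\ell_m^{1/2}\omega_m^2\epsilon^2/\ell_m^2=C\ell_m^{2s-3/2}/m^2\le C/m^2$$
in total variation. For fixed $T$, the intermediate densities converge uniformly to the second density in (A.13). The total cost is at most $C\sum_{\rm fine}m^{-2}=O(1/\log T)$, which proves the claim.

*(d) Conclusion.* Suppose that (ii) fails. In (A.1) it suffices to use a countable set of functions $\varphi$ that does not depend on $\xi$. Hence there are one $\varphi$ and rationals $0<\sigma<\Delta$ for which
$$E=\{\xi:\ P_\xi\{\check\sigma>\sigma\}\to0,\ \Delta_\xi(\varphi)>\Delta\}$$
has positive probability. Define $G$ as in the proof of Theorem 1, with $\tau_T=\int Q_c\,dW$. This is allowed because $\tau_T-\tau(P_\xi)=O(\ell_*^{1+s})=o(\epsilon)$. The event $G$ then depends on $\xi$ only through the coarse signs. By (A.2) and Fatou's lemma,
$$\liminf\ \mathbb E\big[\mathbb 1_E\,\{\tilde P_\xi(G)-R_\xi(G)\}\big]>0.$$
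By martingale convergence, replacing $\mathbb 1_E$ with its conditional expectation given the coarse signs changes this expectation by $o(1)$. After the replacement, the claim shows that the expectation tends to zero. This is a contradiction. ∎

### Proof of Theorem 4

Choose $\kappa\in(1/(2-s),1)$. Then choose $r<s<\rho$ so close to $s$ that
$$\kappa(2-\rho)>1,\qquad\rho<\min(2r,1),\qquad\kappa(1+\rho-r)<1.$$
Run the procedure of Section 4 with $\ell=\delta^\kappa$ and two further changes. In Step 1, take $g_j$ from Lemma 4 applied to the given $f$, with $g_j=0$ for cells not contained in $Q(K)$. In Step 2, admit as candidates exactly the location laws with error density $f$.

For large $n$ these laws satisfy (4.5), and the three inequalities above imply (A.3). Lemmas 1–3 give uniform validity as before. If the true law is a location law with error density $f$, then it is a candidate, and by Lemma 2 it fits with probability tending to one. The asymptotic variance is then $\sigma_*^2$. ∎
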